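# MNL-Bandits under Inventory Constraints with a Horizon-Free Number of Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who learns customers' preferences while selling a fixed inventory can often change the assortment only a few times. For the Multinomial Logit (MNL) model with $N$ products, $K$ resources and $T$ periods, Zhang, Yang, Wu and Zhang (2022) give a regret bound of $\tilde O(T^{1-\alpha/2})$ with $O(T^\alpha)$ switches. In related bandit problems, square-root regret requires order $\log\log T$ switches. We ask whether the number of switches in this model has to grow with $T$ at all, and we show that it does not. The least budget that permits $O(\sqrt T)$ worst-case regret is $d\log_2(N/d)+O(d)$, where $d=\min\{K+1,\lfloor N/2\rfloor\}$. The upper bound comes from a policy that takes majority votes over bid-price assortments and finishes with booking limits. It obeys both constraints on every sample path and needs no nondegeneracy assumption. With fewer than $d\lfloor\log_2(N/d)\rfloor$ switches, the worst-case regret of every policy exceeds $\sqrt T$ by a power of $T$.

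## 1 Introduction

The set of products on display determines both what a retailer earns and what the retailer learns about demand. Two restrictions complicate this trade-off. Products draw on shared resources that cannot be replenished, and every change of the display takes time and labor.

Zhang et al. (2022) impose both restrictions on the MNL-bandit. Their policy reaches $\tilde O(\sqrt T)$ regret when the switching budget is linear in $T$. The work on neighboring problems suggests that the right budget should be of order $\log\log T$. This order is necessary and sufficient for bandits with knapsacks (Simchi-Levi, Xu and Zhao, 2019) and for MNL-bandits with a cap on the assortment size (Dong et al., 2020).

The model of Zhang et al. differs from both, because every subset of products may be offered. We show that an assortment can then be tested using its own sales. After a short warm start, the retailer can keep one assortment until the data rule it out, and need not leave it just to examine other products. Inventory is the main obstacle to this idea. An optimal plan mixes several assortments, it may be unstable in the unknown parameters, and an early sale cannot be undone.

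In this paper we overcome this obstacle and determine the required number of switches up to an additive $O(K+1)$. For fixed $K$ the answer is $(K+1)\log_2N+O(1)$, whatever the horizon.

### 1.1 Literature Review

**Assortment optimization with known preferences.** Without inventory, a revenue-ordered assortment is optimal (Talluri and van Ryzin, 2004). With inventory, the fluid problem reduces to the sales-based LP of Gallego, Ratliff and Shebalov (2015), which we use throughout. Booking limits read from an LP solution are classical (Cooper, 2002). Vera, Banerjee and Gurvich (2021) and Li, Wang and Zhang (2026) re-solve the fluid problem and offer an assortment that has substantial weight in an optimal solution. Our notion of a supported assortment adapts that principle to unknown preferences.

**Online assortment optimization.** Agrawal et al. (2019) estimate preferences by repeating an assortment until a customer buys nothing, and we use their estimator. Without inventory or a size cap, Chen, Wang and Zhou (2021) show that the optimal regret is $\Theta(\sqrt T)$. Like them, we avoid a factor of $\log T$ by using confidence widths in the style of Audibert and Bubeck (2009). Inventory is treated by Cheung and Simchi-Levi (2017) and by Aznag, Goyal and Perivier (2021). The latter obtain regret $\tilde O(N+\sqrt{NT})$ for large per-product inventories. None of these papers limits switching.

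**Limited switches.** Dong et al. (2020) prove that $\Theta(N\log\log T)$ switches are necessary and sufficient for near-optimal regret in a model with a size cap and no inventory. Simchi-Levi, Xu and Zhao (2019) find the optimal regret exponent for bandits with knapsacks, and it exceeds $1/2$ for every fixed budget. Our lower bound borrows the time grid of batched bandits (Perchet et al., 2016; Gao et al., 2019) and the tracking of stopping times from Simchi-Levi and Xu (2019). The benefit of committing at a data-dependent time is known for two arms (Garivier, Kaufmann and Lattimore, 2016). Ahmadnejadsaein, Bennouna and El Housni (2026) count experimental assortments fixed in advance, with unbounded preferences, no inventory, and a loss charged only to the final decision.

**Mistake bounds.** Voting among the surviving hypotheses is the halving algorithm, and binary trees of hypotheses are the standard obstruction to improving it (see Littlestone, 1988). We use both ideas, with switches in the role of mistakes. Unlike a classifier, the retailer is never told a correct label.

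### 1.2 Our contributions

- We give a policy with $O(\sqrt T)$ expected regret whose number of switches does not depend on $T$. To our knowledge, the best earlier guarantees under inventory constraints need at least order $\log\log T$ switches. The leading term of our regret bound contains neither $\log T$ nor the inventory levels.
- We prove a lower bound on the number of switches that matches the upper bound in order for all $N\ge2$ and $K\ge0$. It also matches the leading constant when $N/(K+1)\to\infty$.
- We give a variant that solves only $O(N)$ small LPs per decision and achieves $O(\sqrt T)$ regret with at most $2N+4$ switches.

## 2 Problem Formulation

We use the model of Zhang et al. (2022). The products are $\mathcal N=\{1,\dots,N\}$, and there are $K\ge0$ resources. Resource $k$ starts with $Tc(k)>0$ units. A sale of product $i$ earns $r(i)\in[0,1]$ and uses $a(i,k)\in[0,1]$ units of resource $k$. The index $0$ stands for no purchase, with $r(0)=a(0,k)=0$. Put $c_{\min}=\min\{1,c(1),\dots,c(K)\}$.

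In period $t$ the retailer offers some $S_t\subseteq\mathcal N$, and the customer chooses $I_t=i\in S_t\cup\{0\}$ with probability
$$\varphi(i,S_t\mid v^*)=\frac{v_i^*}{1+\sum_{j\in S_t}v^*_j},\qquad v_0^*=1 .$$
The retailer knows $T,r,a,c$ and a number $R\geq1$ such that $v_i^*\in[1/R,R]$ for all $i$. The vector $v^*$ is unknown. Selling ends for good when a resource runs out.

**Limited switches.** A policy has budget $L$ if $\sum_{t<T}\mathbb I[S_t\ne S_{t+1}]\le L$ almost surely. We represent stopping by offering $\emptyset$ in all remaining periods. Our policy pays one switch for stopping. Our lower bound holds even if stopping is free and the last sale may overdraw each resource by up to one unit.

**Regret minimization.** Let $OPT(v)$ be the largest expected revenue per period of a random assortment whose expected consumption of each resource $k$ is at most $c(k)$. The regret is
$$Reg(T)=T\cdot OPT(v^*)-\sum_{t=1}^Tr(I_t).$$
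Let $L^*(N,K)$ be the least $L$ such that, as $T\to\infty$,
$$\sup_{r,a,c:\ c_{\min}\ge1/2}\ \ \inf_{\text{policies with budget }L}\ \ \sup_{v^*\in[1/2,2]^N}\mathbb E[Reg(T)]=O(\sqrt T).$$
The supremum is taken separately for each $T$, so the guarantee must be uniform in the known data.

**Theorem 1 (Switch complexity).** *Let $N\ge2$, $K\ge0$ and $d=\min\{K+1,\lfloor N/2\rfloor\}$. Then*
$$d\left\lfloor\log_2\frac Nd\right\rfloor\ \le\ L^*(N,K)\ \le\ d\log_2\frac Nd+4d+5 .$$

The same proof applies to any fixed $R\ge2$ and any fixed lower bound in $(0,1/2]$ on $c_{\min}$. It also applies if $O(\sqrt T)$ is relaxed to $T^{1/2+o(1)}$.

**Sales plans.** We treat time as resource $0$, with $c(0)=1$ and $a(i,0)=1$ for all $i\in\mathcal N\cup\{0\}$. Let $A$ be the $(K+1)\times(N+1)$ matrix with columns $a_i=(a(i,k))_{k=0}^K$. A *plan* $z\in\mathbb R_+^{N+1}$ lists a number of no-purchases $z_0$ and a number of sales $z_i$ of each product. It earns $r\cdot z$ and consumes $Az$.

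We write $|z|$ for the $\ell_1$ norm, so that $(Az)_0=|z|$ and $Az\le|z|\mathbf 1$. Inequalities, minima and maxima of vectors are coordinatewise. A preference vector $u$ always has $u_0=1$, and $u_S$ is $u$ with the coordinates outside $S\cup\{0\}$ set to zero. Define
$$\mathcal C(u)=\{z\ge0: z\le z_0u\},\qquad P=\{w\ge0:\ w_0=1,\ Aw\le|w|c\},$$
$$\theta(u)=\max\{r\cdot w/|w|:\ w\in P,\ w\le u\}.\tag{1}$$
The set $\mathcal C(u)$ is a convex cone, and $P$ is convex and contains the unit vector $e_0$. The function $\theta$ is nondecreasing with values in $[0,1]$. The substitution $z=w/|w|$ turns (1) into the sales-based LP
$$\theta(u)=\max\{r\cdot z:\ z\in\mathcal C(u),\ |z|=1,\ Az\le c\}.\tag{2}$$

## 3 Majority-Vote Policy

The policy searches a small family of assortments. Put
$$\Phi=\sum_{j=0}^{K+1}\binom Nj,\qquad D=\lceil\log_2\Phi\rceil\in[1,N].$$

**Lemma 1 (Candidates).** *There is a family $\mathcal H$ of at most $\Phi$ assortments, depending only on $r$ and $a$, with the following property. For every positive preference vector $u$, some $H\in\mathcal H$ and some maximizer $w$ of (1) satisfy $w_i\ge u_i/2$ for $i\in H$ and $w_i\le u_i/2$ for $i\in\mathcal N\setminus H$.*

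The parameters of the policy are
$$M=1+NR,\qquad\gamma=\frac1{16(D+1)},\qquad m=\left\lfloor\frac{\gamma T}{2M}\right\rfloor,\qquad n_0=\left\lceil\frac{96R\log(eNT)}{\gamma^2}\right\rceil,$$
$$\varepsilon(n)=\sqrt{\frac{96R}{n}\log\frac{3eNm}{n}}\qquad(1\le n\le3m).$$
If $Tc_{\min}<2Mn_0/\gamma$, the policy offers nothing. We assume the opposite inequality unless stated otherwise. It implies
$$m\ge n_0\ge\max\{D,R\}+1,\qquad\varepsilon(n_0)\le\gamma\le\tfrac1{32},\qquad mM\le\tfrac{T}{64}.\tag{3}$$
The function $\varepsilon(n)$ is decreasing, and $n\varepsilon(n)$ is increasing.

**Estimation.** A *cycle* offers one assortment until the first no-purchase. Let $n_i$ count the completed cycles that included product $i$. Let $\hat v_{i,n}$ be the average number of sales of $i$ in the first $n$ such cycles.

We keep an interval $[\underline v_i,\bar v_i]$, initially $[1/R,R]$. Whenever $n_i$ increases to a value $n\ge n_0$, the new endpoints are the points of the old interval nearest to $\hat v_{i,n}e^{-\varepsilon(n)}$ and to $\hat v_{i,n}e^{\varepsilon(n)}$. On every sample path, the boxes $[\underline v,\bar v]$ are therefore nonempty and nested, and
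$$\bar v_i\le e^{2\varepsilon(n_i)}\underline v_i\le e^{2\gamma}\underline v_i\quad\text{when }n_i\ge n_0.\tag{4}$$

**Voting.** For the current box, let
$$\mathcal W=\{w\in P:\ w\le\bar v,\ r\cdot w\ge\theta(\underline v)|w|\}.$$

- A candidate $H\in\mathcal H$ is *plausible* if some $w\in\mathcal W$, called its witness, has $w_i\ge\underline v_i/2$ on $H$ and $w_i\le\bar v_i/2$ on $\mathcal N\setminus H$.
- An assortment $S\subseteq\mathcal N$ is *supported* if some $w\in\mathcal W$ has $w_i\ge4\gamma\underline v_i$ on $S$ and $w_i\le(1-4\gamma)\bar v_i$ on $\mathcal N\setminus S$.
- A *vote* returns the set of products that belong to at least half of the plausible candidates.

Plausibility and support are both LP feasibility tests.

**Planning.** The current *budget vector* $b$ is $Tc-2\cdot\mathbf 1$ minus everything consumed so far, including time. For $G\subseteq\mathcal N$ and $b\ge0$, consider
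$$SLP(G):\quad\max\{r\cdot z:\ z\in\mathcal C(\underline v),\ Az\le b,\ |z|=b_0,\ z_i=0\text{ for }i\in\mathcal N\setminus G\}.$$
This LP is feasible. Dropping the equality $|z|=b_0$ does not change its value, because $z_0$ can always be raised. Product $i$ is *fractional* in $z$ if $0<z_i<\underline v_iz_0$.

> **Algorithm 1: Majority-Vote Policy**
>
> 1. **Warm start.** Offer $\mathcal N$ for $n_0$ cycles.
> 2. **Search.** Run $m$ cycles. Choose the first assortment by a vote. Before each later cycle, keep the current assortment if it is supported, and otherwise replace it by a new vote.
> 3. **Calibration.** Find an optimal vertex $z'$ of $SLP(\mathcal N)$, and let $F'$ be its set of fractional products. Offer $U=\{i\in\mathcal N:z_i'\ge\underline v_iz_0'/2\}$ for $m$ cycles.
> 4. **Booking.** Freeze the box. Find an optimal vertex $z''$ of $SLP(U\cup F')$, with fractional set $F''$. Put $Q=F'\cup F''$ and $q_i=\lfloor z_i''\rfloor$. In each period, offer the products $i$ that have sold fewer than $q_i$ units in this phase. Stop as soon as the phase has had $q_0$ no-purchases, or a sale brings a product outside $Q$ to its limit.
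>
> **Emergency stop.** In Phases 1–3, stop as soon as a coordinate of $b$ becomes negative.

The products in $Q$ are controlled by their sales counts, so we do not need precise estimates of their preferences. Calibration supplies precise estimates for all other products in the final plan.

**Theorem 2 (Limited switches).** *On every sample path, Algorithm 1 exhausts no resource and makes at most $D+\min\{2K,N\}+4$ switches.*

**Theorem 3 (Regret bound).** *There is an absolute constant $C$ such that, for every instance and every $T$, Algorithm 1 satisfies*
$$\mathbb E[Reg(T)]\le C\left(RD\sqrt{NT\log(eN)}+\frac{NR^2D^3\log(eNT)}{c_{\min}}\right).$$

A vote solves up to $\Phi$ LPs, which is polynomial in $N$ for fixed $K$. For large $K$ we can avoid this enumeration by allowing more switches.

**Corollary 1 (A variant without enumeration).** *Set $D=N$ in the parameters, and begin the search with $S=\mathcal N$. Instead of voting, delete from $S$ before each search cycle every product $i$ with $\max_{w\in\mathcal W}w_i<\underline v_i/2$. Then Theorems 2 and 3 hold with $D=N$. In particular, the policy makes at most $2N+4$ switches.*

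**Remark.** Our switching times depend on the observed sales. The policy therefore does not work in batches of a predetermined size, as the policy of Zhang et al. (2022) does.

## 4 Regret Analysis

We state the steps here and prove them in Appendix B. The first lemma is the reason why few switches suffice. If the current assortment is supported, then precise estimates for *its own products* determine the optimal value precisely. All other products need only be known up to the constant factor in (4).

**Lemma 2 (Supported assortments).** *Suppose that $\bar v\le e^{2\gamma}\underline v$, that $S$ is supported, and that $\bar v_i\le e^\delta\underline v_i$ for $i\in S$, where $0\le\delta\le2\gamma$. Let $u$ be any point of the box.*

*(a) We have $\theta(u)\le\theta(\underline v)+3\delta$.*

*(b) Some $w\in P$ satisfies*
$$2\gamma u_S\le w\le\underline v,\qquad w-\gamma u_S\in\mathcal C(\underline v),\qquad r\cdot w\ge(\theta(u)-4\delta)|w|.$$

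Under preferences $u$, the mean outcome of one cycle of $S$ is $u_S$. Part (b) says that this cycle can be completed to the nearly optimal plan $w/\gamma$.

We next describe the randomness. The *free run* executes Phases 1–3 without the emergency stop, using customers beyond period $T$ if necessary. It ends after Phase 2 if $b$ then has a negative coordinate. The actual run agrees with the free run until the emergency stop occurs. We define $\hat v_{i,n}$ from the free run, padding each product's sequence of cycle counts with independent draws from the same distribution.

For Phase 4, take an independent stream of i.i.d. choices from the full assortment $\mathcal N$. Let each customer choose the next unread entry of the stream that lies in $S_t\cup\{0\}$, discarding the entries skipped. This produces the correct MNL probabilities. Let $\tilde v_{i,n}$ be the average number of appearances of $i$ in the first $n$ cycles of the stream. Define
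$$\Delta=\max_{i\in\mathcal N}\ \max_{n_0\le n\le3m}\left(\Big|\log\frac{\hat v_{i,n}}{v_i^*}\Big|-\varepsilon(n)\right)_+,\qquad\Xi=\max_{i\in\mathcal N}\ \sup_{n\ge m}\Big|\log\frac{\tilde v_{i,n}}{v_i^*}\Big|,$$
$$\kappa=\varepsilon(m)+2\Delta+\Xi,\qquad\mathcal A=\{2\Delta+\Xi\le1/32\}.$$
On $\mathcal A$ we have $\kappa\le1/16$.

**Lemma 3 (Event $\mathcal A$).** *With an absolute implied constant, $\mathbb P(\mathcal A^c)+\mathbb E[\kappa\,\mathbb I_{\mathcal A}]=O(\varepsilon(m))$.*

The boxes may fail to contain $v^*$, so we compare the policy with a nearby vector that they do contain.

**Lemma 4 (Parameter bound).** *On $\mathcal A$, some $u$ lies in every box of the free run and satisfies $|\log(u_i/v_i^*)|\le\Delta$ for all $i$. For $n_0\le n\le3m$, it also satisfies*
$$\hat v_{i,n}\le2u_i,\qquad|n\hat v_{i,n}-nu_i|\le6m\kappa u_i.\tag{5}$$

Fix this $u$. Let $Y$ count the outcomes of Phases 1–2 of the free run, and let $Y'$ count those of Phase 3. Let $b'$ and $b''$ be the budget vectors after Phases 2 and 3. Put $\ell=\lceil m/(D+1)\rceil$.

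**Lemma 5 (The loss from searching).** *On $\mathcal A$, we have $b'\ge0$, $b_0'\ge T/2$, and*
$$r\cdot(Y+z')\ge T\theta(u)-130\,T\varepsilon(\ell)-T\kappa-4Mn_0/c_{\min}.$$

**Lemma 6 (The loss from calibration).** *On $\mathcal A$, we have $b''\ge0$, $b_0''\ge T/4$, and $r\cdot(Y'+z'')\ge r\cdot z'-T\kappa$.*

The budget vector only decreases. Hence the emergency stop never occurs on $\mathcal A$, and the actual run equals the free run through Phase 3.

**Lemma 7 (The loss from booking).** *On $\mathcal A$, Phase 4 earns at least $r\cdot z''-3T\kappa-(R+2)M$.*

**Proof of Theorem 3.** If $Tc_{\min}<2Mn_0/\gamma$, the trivial bound $Reg(T)\le T$ is within the second term of the theorem. Otherwise, Lemma 4 and Lemma 8 in Appendix A give $OPT(v^*)\le\theta(u)+\Delta$ on $\mathcal A$. Adding Lemmas 5–7, we obtain on $\mathcal A$
$$Reg(T)\le130\,T\varepsilon(\ell)+6T\kappa+4Mn_0/c_{\min}+(R+2)M.$$
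Off $\mathcal A$ the regret is at most $T$. Since $\varepsilon(m)\le\varepsilon(\ell)$, Lemma 3 yields
$$\mathbb E[Reg(T)]=O\big(T\varepsilon(\ell)+Mn_0/c_{\min}\big).$$
Finally, $\ell\ge T/(64M(D+1)^2)$ and $m/\ell\le N+1$. Therefore $T\varepsilon(\ell)=O(RD\sqrt{NT\log(eN)})$. ∎

## 5 Lower Bound

**Theorem 4 (Too few switches).** *Let $d,h$ be positive integers with $d\le K+1$ and $d2^h\le N$, and put $J=dh$. There is a constant $c_N>0$, depending only on $N$, such that the following holds for all sufficiently large $T$. For suitable $r$ and $a$, and with $c(k)=1/2$ for $1\le k\le K$, every policy with budget $L<J$ satisfies*
$$\sup_{v^*\in[1/2,2]^N}\mathbb E[Reg(T)]\ge c_N\,T^{1/(2-2^{1-J})}.$$

The proof is in Appendix C. It hides $h$ bits in the shadow price of each of $d-1$ resources, and $h$ more bits in the shadow price of time. Each bit decides whether one product should be offered. The bits act on widely separated scales, which depend on $T$, so the retailer must respond to each bit before the next can be detected.

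**Proof of Theorem 1.** The exponent in Theorem 4 exceeds $1/2$. Taking $h=\lfloor\log_2(N/d)\rfloor\geq1$ gives the lower bound.

Theorems 2 and 3 give $L^*\le D+\min\{2K,N\}+4$. If $d=K+1$, then $\Phi\le(eN/d)^d$, so this is at most $d\log_2(N/d)+4d+3$. If $d=\lfloor N/2\rfloor$, it is at most $2N+4\le4d+6$, and $d\log_2(N/d)\ge1$. ∎

## 6 Conclusion

In the MNL-bandit with inventory and unrestricted assortments, the number of switches needed for square-root regret is $d\log_2(N/d)+O(d)$, independently of the horizon. Up to the additive term, this is the number of bits needed to identify a bid-price assortment. Our lower bound is asymptotic in $T$ for fixed $N$, so fewer switches may suffice for moderate horizons. We have not determined the additive term exactly, and we do not claim that the dependence of Theorem 3 on $N$ and $R$ is optimal.

## A Some Important Facts

For $w\in P$ and $x\ge0$, write
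$$w^{(x)}=e^{-x}w+(1-e^{-x})e_0\in P.$$
This operation multiplies every product coordinate by $e^{-x}$.

**Lemma 8.** *We have $OPT(v)\le\theta(v)$. If $v\le e^xu$ with $x\geq0$, then $\theta(v)\le\theta(u)+x$.*

*Proof.* The choice probabilities of any assortment form a vector in $\mathcal C(v)$ of norm one. Averaging over a feasible random assortment gives a feasible point of (2), which proves the first claim.

For the second claim, let $w$ attain $\theta(v)$. Then $w^{(x)}\le u$ and $|w^{(x)}|\le|w|$. Hence $\theta(u)\ge e^{-x}\theta(v)\ge\theta(v)-x$. ∎

Consider a cycle whose assortment contains $i$. Each outcome in $\{0,i\}$ equals $i$ with probability $v_i^*/(1+v_i^*)$. Given the past, the number of sales of $i$ in the cycle is therefore geometric on $\{0,1,\dots\}$ with mean $v_i^*$, whatever else is offered (Agrawal et al., 2019). So the successive cycle counts of a fixed product are i.i.d. We never use independence between products.

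**Lemma 9.** *Let $\hat v_n$ be the mean of the first $n$ terms of an i.i.d. geometric sequence with mean $v\ge1/R$. For $s>0$ and $0<x\le1$,*
$$\mathbb P\big(\exists n\ge s:\ |\log(\hat v_n/v)|\ge x\big)\le2e^{-sx^2/(48R)}.$$

*Proof.* Let $X$ be one term, and let $|\lambda|\le1/(4R)$. Then $v(e^{\lambda/v}-1)\le y:=\lambda+R\lambda^2$, and $|y|\le\frac54|\lambda|<\frac12$. Hence
$$\log\mathbb Ee^{\lambda X/v}=-\log\big(1-v(e^{\lambda/v}-1)\big)\le y+y^2\le\lambda+3R\lambda^2.$$
So $\exp\{n\lambda(\hat v_n/v-1)-3Rn\lambda^2\}$ is a nonnegative supermartingale starting at $1$. The inequality $|\log(\hat v_n/v)|\ge x$ implies $|\hat v_n/v-1|\ge x/2$. The maximal inequality with $\lambda=\pm x/(12R)$ gives the claim. ∎

## B Proofs

### B.1 Proof of Lemma 1

Call a revenue vector $r'$ *generic* if, for each $\lambda\in\mathbb R^{K+1}$, the columns $a_i$ with $i\in\mathcal N$ and $r'(i)=\lambda\cdot a_i$ are linearly independent. The nongeneric vectors lie in finitely many proper subspaces of $\mathbb R^N$, so the generic vectors are dense.

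Fix a generic $r'$. By the standard bound for hyperplane arrangements, the $N$ hyperplanes $\{\lambda:\lambda\cdot a_i=r'(i)\}$ cut $\mathbb R^{K+1}$ into at most $\Phi$ open regions. Each region determines a bid-price assortment $\{i\in\mathcal N:r'(i)>\lambda\cdot a_i\}$. Let $\mathcal H(r')$ be the family of these assortments.

Let $z$ solve (2) with objective $r'$, and note that $z_0>0$. By LP duality, there is a $\lambda$ such that $z$ maximizes $(r'-A^\top\lambda)\cdot z$ over $\mathcal C(u)$. Thus $z_i=u_iz_0$ if $r'(i)>\lambda\cdot a_i$, and $z_i=0$ if $r'(i)<\lambda\cdot a_i$. The columns of the tied products are independent. A small change of $\lambda$ can therefore break all ties in any prescribed way while preserving the strict inequalities. It follows that
$$\{i\in\mathcal N:z_i\ge u_iz_0/2\}\in\mathcal H(r').$$
Taking $w=z/z_0$ proves the lemma for $r'$.

For general $r$, choose generic vectors converging to $r$. There are finitely many families of assortments, so along a subsequence these vectors share one family $\mathcal H$. Given $u$, pass to a further subsequence on which $H$ is constant and the maximizers $w$ converge. The feasible set of (1) is compact and does not depend on the revenues. So the limit is a maximizer for $r$, and it satisfies the required weak inequalities. ∎

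### B.2 Proof of Theorem 2 and Corollary 1

**Inventory.** Before each period of Phases 1–3 we have $b\ge0$, so at least one unit of every resource remains after that period. Phase 4 starts with $b\geq0$, and its vector of outcome counts is at most $z''$. It therefore consumes at most $Az''\le b$.

**The number of votes.** As the box shrinks, $\theta(\underline v)$ cannot decrease and $\mathcal W$ shrinks. Hence the set of plausible candidates shrinks as well. This set is never empty, by Lemma 1 with $u=\underline v$.

Suppose that, for each product $i$, at least a fraction $8\gamma$ of the plausible candidates agree with $S$ about $i$. Average one witness from each plausible candidate. The average lies in the convex set $\mathcal W$. It is at least $4\gamma\underline v_i$ on $S$ and at most $(1-4\gamma)\bar v_i$ on $\mathcal N\setminus S$, so $S$ is supported. In particular, a vote returns a supported assortment, and every search cycle offers one.

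Let $\mathcal V_j$ be the plausible set at the $j$-th vote, and let $S$ be the result of that vote. If there is another vote, then $S$ has lost support. So there is a product on which more than $(1-8\gamma)|\mathcal V_{j+1}|$ members of $\mathcal V_{j+1}$ disagree with $S$. At most half of $\mathcal V_j$ disagrees with $S$ on that product. Therefore
$$|\mathcal V_{j+1}|<\frac{|\mathcal V_j|}{2(1-8\gamma)}.$$
Bernoulli's inequality gives $(1-8\gamma)^{D+1}\ge1/2$, and $|\mathcal V_1|\le2^D$. A vote numbered $D+2$ would thus have $|\mathcal V_{D+2}|<1$, which is impossible. So the search consists of at most $D+1$ runs of a constant assortment.

**The number of withdrawals.** A vertex $z$ of $SLP(G)$ has at most $K$ fractional products. Suppose it had more. Vary $z_0$ and the fractional coordinates, while keeping every other product at its bound $0$ or $\underline v_iz_0$. These directions form a space of dimension at least $K+2$, so a nonzero one lies in the kernel of $A$. Small moves either way along it are feasible, which is a contradiction. Hence $|Q|\le\min\{2K,N\}$.

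The four phases have at most $1$, $D+1$, $1$ and $|Q|+1$ runs, and the final empty assortment adds one more. So there are at most $D+|Q|+4$ switches, which proves Theorem 2.

**The variant.** Deletions produce at most $N+1$ runs. We check that the assortment $S$ left after the deletions is supported. For each $i\in S$, choose a point of $\mathcal W$ with $w_i\ge\underline v_i/2$, and average these points. If $S=\emptyset$, take any point of $\mathcal W$. The result is at least $\underline v_i/(2N)\ge4\gamma\underline v_i$ on $S$.

Since $\mathcal W$ shrinks and $\underline v$ grows, every deleted product $i$ has $w_i<\underline v_i/2\le(1-4\gamma)\bar v_i$ throughout $\mathcal W$. Thus $S$ is supported. The remaining proofs use only two properties of the search: each cycle offers a supported assortment, and there are at most $D+1$ runs. Corollary 1 follows. ∎

### B.3 Proof of Lemma 2

Let $\bar w\in\mathcal W$ show that $S$ is supported. Define the linear function
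$$f(w)=r\cdot w-\theta(\underline v)\sum_{i=0}^Nw_i .$$
Then $f(\bar w)\ge0$ and $f(e_0)\ge-1$. Also $f(w)\le0$ for every $w\in P$ with $w\le\underline v$. Note that $(1-2\gamma)\bar v\le\underline v$.

(a) Let $w^*$ attain $\theta(u)$, and put $y=(\bar w+w^*)/2\in P$. For a product $i\notin S$, we have $y_i\le(1-2\gamma)\bar v_i\le\underline v_i$. For $i\in S$, we have $y_i\le\bar v_i\le e^\delta\underline v_i$. Thus $y^{(\delta)}\le\underline v$, and
$$0\ge f(y^{(\delta)})\ge\tfrac12e^{-\delta}f(w^*)-(1-e^{-\delta}).$$
Since $|w^*|\ge1$ and $\delta\le1/16$, we conclude that
$$\theta(u)-\theta(\underline v)\le f(w^*)\le2(e^\delta-1)\le3\delta.$$

(b) Take $w=\bar w^{(\delta)}$. Then $f(w)\ge-\delta\ge-\delta|w|$, and part (a) gives the revenue bound. For $i\in S$,
$$2\gamma u_i\le4\gamma e^{-2\delta}u_i\le w_i\le\underline v_i,\qquad\text{so}\qquad0\le w_i-\gamma u_i\le(1-\gamma)\underline v_i.$$
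For a product $i\notin S$,
$$w_i\le(1-4\gamma)\bar v_i\le(1-2\gamma)^2\bar v_i\le(1-\gamma)\underline v_i.$$
Coordinate $0$ of $w-\gamma u_S$ equals $1-\gamma$. Hence $w-\gamma u_S\in\mathcal C(\underline v)$. ∎

### B.4 Proof of Lemma 3

Put $s_j=3m2^{-j}$, for those $j\ge0$ with $s_j\ge n_0$. The intervals $(s_j/2,s_j]$ cover $[n_0,3m]$. On the $j$-th interval we have $\varepsilon(n)\ge\varepsilon(s_j)$, and $\varepsilon(s_j)\le\gamma$. For $0<x\le1/2$, Lemma 9 and a union bound give
$$\mathbb P(\Delta>x)\le\sum_j2N\exp\left(-\frac{s_j(\varepsilon(s_j)^2+x^2)}{96R}\right)\le\sum_j2^{-j}e^{-s_jx^2/(96R)}.$$
Integrating in $x$, we obtain
$$\mathbb E\min\{\Delta,\tfrac12\}\le\sum_j2^{-j}\sqrt{96R/s_j}=O(\sqrt{R/m}).$$
Lemma 9 also gives $\mathbb P(\Xi>x)\le\min\{1,2Ne^{-mx^2/(48R)}\}$ for $0<x\le1$. Hence $\mathbb E\min\{\Xi,1\}=O(\sqrt{R\log(eN)/m})$.

Together these bounds show that $\mathbb E\min\{2\Delta+\Xi,1\}=O(\varepsilon(m))$. This bounds $\mathbb E[\kappa\,\mathbb I_{\mathcal A}]$ directly, and it bounds $\mathbb P(\mathcal A^c)$ by Markov's inequality. ∎

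### B.5 Proof of Lemma 4

We show by induction that every interval kept for product $i$ meets $I=[v_i^*e^{-\Delta},v_i^*e^\Delta]$. The initial interval contains $v_i^*$. At an update, the definition of $\Delta$ provides a point
$$p\in I\cap[\hat v_{i,n}e^{-\varepsilon(n)},\hat v_{i,n}e^{\varepsilon(n)}].$$
The projection of $p$ onto the old interval belongs to the new interval. It lies between $p$ and a point of $I$ in the old interval, so it also belongs to $I$. This completes the induction. Choose $u_i$ in the intersection of $I$ with the last interval.

Now $|\log(\hat v_{i,n}/u_i)|\le\varepsilon(n)+2\Delta\le1/16$, so $\hat v_{i,n}\le2u_i$. Moreover,
$$|n\hat v_{i,n}-nu_i|\le2n(\varepsilon(n)+2\Delta)u_i\le6m\kappa u_i,$$
because $n\varepsilon(n)\le3m\,\varepsilon(3m)\le3m\,\varepsilon(m)$. ∎

### B.6 Proof of Lemma 5

**First, we bound the average width.** Let $S^s$ be the assortment in search cycle $s$. If this is the $j$-th cycle of its run, put $\delta_s=2\varepsilon(n_0+j-1)$. Then $\delta_s\le\min\{2\gamma,2\varepsilon(j)\}$. By (4), Lemma 2 applies at the start of the cycle with $\delta=\delta_s$. Let $w^s$ be the vector that it provides.

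For $j\le\ell$,
$$\frac{\varepsilon(j)^2}{\varepsilon(\ell)^2}\le\frac\ell j\Big(1+\log\frac\ell j\Big)\le2\Big(\frac\ell j\Big)^{3/2},$$
so $\sum_{j\le\ell}\varepsilon(j)\le6\ell\varepsilon(\ell)$. There are at most $D+1$ runs, and $(D+1)\ell\le2m$. Therefore
$$\bar\delta:=\frac1m\sum_{s=1}^m\delta_s\le\frac2m\big(6(D+1)\ell+m\big)\varepsilon(\ell)\le26\,\varepsilon(\ell).\tag{6}$$

**Next, we build a plan for the whole horizon.** In the rest of this proof, $\underline v$ is the lower corner of the box after the search. Let $w^\circ$ attain $\theta(\underline v)$. Lemma 2(a) and monotonicity give $\theta(\underline v)\ge\theta(u)-3\delta_s$ for every $s$. Hence $\theta(\underline v)\ge\theta(u)-3\bar\delta$.

Put $T'=T-4Mn_0/c_{\min}$, which is at least $(1-2\gamma)T\ge T/2$. Since $\gamma^{-1}\sum_s|w^s|\le mM/\gamma\le T/2$, there is a $t\in[0,T]$ such that
$$W=\frac1\gamma\sum_{s=1}^mw^s+t\frac{w^\circ}{|w^\circ|}$$
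has $|W|=T'$. All the vectors $w^s$ and $w^\circ$ lie in $P$, so $AW\le T'c$. Furthermore,
$$r\cdot W\ge T'\theta(u)-\frac{4Mm}{\gamma}\bar\delta-3T\bar\delta\ge T\theta(u)-5T\bar\delta-\frac{4Mn_0}{c_{\min}}.\tag{7}$$
The cones $\mathcal C(\underline v)$ grow over time, so Lemma 2(b) also gives
$$W\ge2\sum_su_{S^s},\qquad Z:=W-\sum_su_{S^s}\in\mathcal C(\underline v).$$

**Finally, we subtract the actual sales.** Put $\bar Y=n_0u+\sum_su_{S^s}$. Then $\bar Y_0=Y_0$, and $\bar Y_i=n_iu_i$ for every product $i$. By (3) and (5),
$$Y\le2\bar Y\le W+2n_0u,\qquad|Y-\bar Y|\le6mM\kappa\le T\kappa.$$
By the choice of $T'$,
$$A(W+2n_0u)\le T'c+2Mn_0\mathbf 1\le Tc-2\cdot\mathbf 1 .$$
Hence $b'\ge A(W+2n_0u-Y)\ge0$. Also $b_0'=T-2-|Y|\ge T-2-4mM\ge T/2$.

Define $z=\min\{Z,\ W+2n_0u-Y\}\geq0$. The second argument equals $Z+n_0u+\bar Y-Y$, so $z_0=Z_0$. Thus $z\in\mathcal C(\underline v)$ and $Az\le b'$, which gives $r\cdot z'\ge r\cdot z$. Moreover, $Y+z\ge Z+\min\{Y,\bar Y\}$ and $Z+\bar Y\ge W$. Therefore
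$$r\cdot(Y+z')\ge r\cdot W-|Y-\bar Y|\ge r\cdot W-T\kappa.$$
Inequalities (6) and (7) complete the proof. ∎

### B.7 Proof of Lemma 6

Let $\underline v$ be the lower corner used to compute $z'$. We have $z_0'\ge b_0'/M\ge32m$. For $i\in U$, apply (5) before and after calibration to obtain
$$|Y_i'-mu_i|\le12m\kappa u_i\le mu_i .$$
By (4), $u_i\le2\underline v_i$. Hence, for $i\in U$,
$$\max\{Y_i',mu_i\}\le4m\underline v_i\le z_i'.$$
Also $Y_0'=m$, and $Y_i'=0$ for products outside $U$. So $z=z'-\max\{Y',mu_U\}$ is nonnegative, and
$$0\le Az\le A(z'-Y')\le b''.$$

We have $z_0=z_0'-m$. For $i\in U$, this gives $z_i\le z_i'-m\underline v_i\le\underline v_iz_0$. For any other product, $z_i\le\underline v_iz_0'/2\le\underline v_iz_0$. Thus $z\in\mathcal C(\underline v)$, and this remains true when $\underline v$ increases during calibration. The vector $z$ vanishes on products outside $U\cup F'$. Consequently,
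$$r\cdot(Y'+z'')\ge r\cdot(Y'+z)\ge r\cdot z'-12mM\kappa\ge r\cdot z'-T\kappa.$$
Finally, $b_0''\ge T/2-2mM\ge T/4$. ∎

### B.8 Proof of Lemma 7

Let $\underline v$ be the final lower corner. We have $z_0''\ge b_0''/M\ge16m$. By (3) and $\kappa\le1/16$,
$$n:=\lfloor e^{-2\kappa}z_0''-R\rfloor\ge m .$$

We first show that the phase completes $n$ cycles of the stream. Take a product $i\notin Q$ with $z_i''>0$. Then $i\in U$ and $z_i''=\underline v_iz_0''$. Since $n_i\ge m$, inequality (4) and Lemma 4 give
$$\tilde v_{i,n}\le e^{\Xi+\Delta+2\varepsilon(m)}\underline v_i\le e^{2\kappa}\underline v_i .$$
Hence $n\tilde v_{i,n}\le z_i''-R\underline v_i\le z_i''-1<q_i$. Also $n\le z_0''-1<q_0$. Neither stopping condition is met in these cycles.

In these cycles each product $i$ sells $\min\{q_i,n\tilde v_{i,n}\}$ units. We have $\tilde v_{i,n}\ge e^{-\kappa}\underline v_i\ge e^{-\kappa}z_i''/z_0''$. So the sales of $i$ are at least
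$$e^{-\kappa}\frac n{z_0''}z_i''-1\ge\Big(1-3\kappa-\frac{R+1}{z_0''}\Big)z_i''-1.$$
Multiply by $r(i)$ and sum over products. The bounds $r\cdot z''\le\min\{T,Mz_0''\}$ and $N\le M$ give the claim. ∎

## C Proof of Theorem 4

In this appendix, implied constants and the positive constants $c_1,c_2$ depend only on $N$. We take $\zeta>0$ sufficiently small in terms of $N$, and then take $T$ sufficiently large. Put
$$B=T^{1/(2-2^{1-J})},\qquad t_j=B^{2-2^{1-j}}\quad(0\le j\le J),\qquad\omega_j=\frac\zeta{\sqrt{t_{j-1}}}\quad(1\le j\le J).$$
Then $t_0=1$, $t_J=T$ and $\omega_jt_j=\zeta B$. Each ratio $\omega_{j+1}/\omega_j$ tends to zero as $T$ grows, so we may assume that it is at most $1/3$.

### C.1 The instances

Put $\beta=1/(2d)$. For a string $\pi$ of at most $h$ signs, define
$$p(\pi)=\frac\beta2\Big(1+\sum_l\pi_l3^{-l}\Big)\in(0,\beta),\qquad x(\pi)=\frac12+\sum_l\pi_l\,\omega_{J-h+l}.$$

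There are $d$ blocks of $2^h$ products. Block $k$ has an *anchor* $g_k$. It also has a *tree product* $(k,\pi)$ for every $1\le l\le h$ and every $\pi\in\{\pm1\}^{l-1}$. The *level* of this product is $j=(k-1)h+l$.

Every product consumes $1/2$ of each of the $K$ resources, except as specified below.

- Each anchor has revenue $1/2+\beta$. For $k<d$, anchor $g_k$ consumes $1$ of resource $k$.
- For $k<d$, a tree product $(k,\pi)$ of level $j$ has revenue $1/2+\omega_jp(\pi)$ and consumes $1/2+\omega_j$ of resource $k$.
- A tree product $(d,\pi)$ has revenue $x(\pi)$.
- The remaining $N-d2^h$ products have revenue $0$.

Split $\sigma\in\{\pm1\}^J$ into consecutive strings $\sigma^1,\dots,\sigma^d$ of length $h$. Put $\mu_k=p(\sigma^k)$ for $k<d$, and put $\vartheta=x(\sigma^d)$. For $i\in\mathcal N\cup\{0\}$, define
$$\rho_i=r(i)-\vartheta-\sum_{k=1}^{d-1}\mu_k\big(a(i,k)-\tfrac12\big),\qquad S^\sigma=\{i\in\mathcal N:\rho_i>0\}.$$
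Anchors have $\rho_i\ge\beta/4$, and products of revenue $0$ have $\rho_i<0$.

**The signs of the tree products.** Let $i=(k,\pi)$ have level $j=(k-1)h+l$. Let $l^*$ be the first position at which $\pi$ and $\sigma^k$ differ, with $l^*=l$ if $\pi$ is a prefix of $\sigma^k$. For any positive weights with $y_{s+1}\le y_s/3$, the difference
$$\sum_{s<l}\pi_sy_s-\sum_{s\le h}\sigma^k_sy_s$$
has sign $-\sigma^k_{l^*}$ and absolute value at least $y_l/2$. This is because the term at position $l^*$ is at least twice the sum of the absolute values of the later terms.

If $k=d$, then $\rho_i=x(\pi)-x(\sigma^d)$. If $k<d$, then
$$\rho_i=\omega_j\big(p(\pi)-p(\sigma^k)\big)-(\vartheta-\tfrac12),\qquad|\vartheta-\tfrac12|\le\tfrac32\omega_{J-h+1}=o(\omega_j).$$
In both cases,
$$\operatorname{sign}\rho_i=-\sigma^k_{l^*},\qquad|\rho_i|\ge c_1\omega_j.\tag{8}$$
In particular, whether a product of level $j$ belongs to $S^\sigma$ depends only on $\sigma_1,\dots,\sigma_j$.

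Let $i_j$ be the product of level $j$ whose string is a prefix of the corresponding $\sigma^k$. It is determined by $\sigma_1,\dots,\sigma_{j-1}$. By (8), $i_j\in S^\sigma$ if and only if $\sigma_j=-1$.

**The preferences.** Every product other than an anchor has $v_i^\sigma=1$. Let $\mathcal T^\sigma$ be the set of tree products in $S^\sigma$. Set
$$v^\sigma_{g_k}=1-2\sum_{i\in\mathcal T^\sigma}\big(a(i,k)-\tfrac12\big)\quad(k<d),\qquad v^\sigma_{g_d}=\frac{\vartheta-\sum_{i\in\mathcal T^\sigma}(r(i)-\vartheta)}{\frac12+\beta-\vartheta}-\sum_{k=1}^{d-1}v^\sigma_{g_k}.\tag{9}$$
These numbers are all $1+O(\zeta)$, so they lie in $[1/2,2]$. They are chosen so that
$$\sum_{i\in S^\sigma\cup\{0\}}\big(a(i,k)-\tfrac12\big)v_i^\sigma=0\quad(1\le k<d),\qquad\sum_{i\in S^\sigma\cup\{0\}}(r(i)-\vartheta)v_i^\sigma=0.\tag{10}$$
Thus $S^\sigma$ earns $\vartheta$ per period in expectation, and it consumes at most $1/2$ of each resource in expectation. Hence $OPT(v^\sigma)\ge\vartheta$.

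### C.2 A bit cannot be detected early

Suppose that $\sigma$ and $\sigma'$ agree in their first $j-1$ positions. Their values $\vartheta$ and $\vartheta'$ then differ by at most $3\omega_j$.

Every product in $S^\sigma\triangle S^{\sigma'}$ is a tree product of level at least $j$, and it satisfies $|r(i)-\vartheta|\le3\omega_j$. In block $d$, this holds because $r(i)$ lies between $\vartheta$ and $\vartheta'$. In the other blocks, it holds because $|r(i)-\frac12|\le\omega_j$ and $|\vartheta-\frac12|\le\omega_j$. Formula (9) now gives
$$\|v^\sigma-v^{\sigma'}\|_\infty=O(\omega_j).$$

On $[1/2,2]^N$, the probabilities of the available choices are Lipschitz in $v$ and at least $1/(4N+2)$. For every assortment, the Kullback–Leibler divergence between the two choice distributions is therefore $O(\omega_j^2)$. Apply the chain rule and Pinsker's inequality to any policy. For every event $E$ determined by the first $\lfloor t_{j-1}\rfloor$ periods, we obtain
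$$|\mathbb P_\sigma(E)-\mathbb P_{\sigma'}(E)|=O\big(\omega_j\sqrt{t_{j-1}}\big)=O(\zeta).$$
Choose $\zeta$ small enough that
$$|\mathbb P_\sigma(E)-\mathbb P_{\sigma'}(E)|\le\tfrac124^{-J}.\tag{11}$$

### C.3 A bit cannot be ignored for long

The total consumption of each resource is at most $T/2+1$, and $\sum_k\mu_k\le1$. Under $v^\sigma$, it follows that
$$Reg(T)\ge T\vartheta-\sum_tr(I_t)\ge-\sum_t\rho_{I_t}-1 .$$
By (10), $\sum_{i\in S^\sigma\cup\{0\}}\rho_iv_i^\sigma=0$. Taking conditional expectations in each period gives
$$\mathbb E_\sigma[Reg(T)]+1\ge\mathbb E_\sigma\sum_{t=1}^T\frac{\sum_{i\in S_t\triangle S^\sigma}|\rho_i|v_i^\sigma}{1+\sum_{i\in S_t}v_i^\sigma}.\tag{12}$$

Call an assortment *$j$-correct* if it is nonempty and agrees with $S^\sigma$ on $i_1,\dots,i_j$. Let $\tau_j$ be the first period with a $j$-correct assortment, or $\infty$ if there is none. Put $\tau_0=1$. Then $\tau_{j-1}\le\tau_j$, and the definition of $\tau_j$ uses only $\sigma_1,\dots,\sigma_j$.

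Every period before $\tau_j$ contributes at least $c_2\omega_j$ to (12). This follows from (8), or from the omitted anchors if the assortment is empty. Since $\omega_j\lfloor t_j\rfloor\ge\zeta B/2$,
$$\mathbb P_\sigma(\tau_j>t_j)\le\frac{2(\mathbb E_\sigma[Reg(T)]+1)}{c_2\zeta B}.\tag{13}$$

### C.4 Forcing the switches

Suppose that a policy has $\mathbb E_\sigma[Reg(T)]+1\le c_2\zeta B/4^{J+1}$ for every $\sigma$. The right side of (13) is then at most $\frac124^{-J}$. Define
$$E_j=\{\tau_0<\tau_1<\dots<\tau_j\le t_j\}.$$
We choose the bits one at a time so that $\mathbb P_\sigma(E_j)\ge4^{-j}$ for every $\sigma$ extending the first $j$ chosen bits. This is trivial for $j=0$.

Assume that $j-1$ bits have been chosen. They determine $i_j$. Fix any extension $\sigma'$ of these bits, and consider the two events
$$E_{j-1}\cap\{i_j\in S_{\tau_{j-1}}\},\qquad E_{j-1}\cap\{i_j\notin S_{\tau_{j-1}}\}.$$
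One of them, say $E$, has $\mathbb P_{\sigma'}(E)\ge2\cdot4^{-j}$. Choose $\sigma_j=+1$ if $E$ is the first event, and $\sigma_j=-1$ otherwise.

On $E$, the assortment $S_{\tau_{j-1}}$ is not $j$-correct, so $\tau_j>\tau_{j-1}$. The event $E$ is determined by the first $\lfloor t_{j-1}\rfloor$ periods. For every extension $\sigma$ of the $j$ chosen bits, (11) and (13) therefore give
$$\mathbb P_\sigma(E_j)\ge\mathbb P_\sigma(E)-\mathbb P_\sigma(\tau_j>t_j)\ge2\cdot4^{-j}-4^{-J}\ge4^{-j}.$$

So $\mathbb P_\sigma(E_J)>0$ for some $\sigma$. On $E_J$, the policy switches to a nonempty assortment in each of the $J$ distinct periods $\tau_1,\dots,\tau_J$. A policy with budget $L<J$ cannot do this. Every such policy must therefore have
$$\mathbb E_\sigma[Reg(T)]>c_2\zeta B/4^{J+1}-1$$
for some $\sigma$. This proves Theorem 4. ∎
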